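# Prescribed Capacity Growth for Totally Geodesic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Dirichlet-energy cutoff $E$, the totally geodesic maps from a closed manifold into a circle have bounded or logarithmic learning capacity. We show that for general closed targets the only restriction on growth is an upper bound of order $\sqrt E$. We construct one closed three-manifold $M$ and one closed four-manifold $N$ with the following property. For every nondecreasing sequence of nonnegative integers $a_k=O(k)$, there is a smooth metric on $N$ such that the squared geodesic losses of the totally geodesic maps $M\to N$ of energy at most $k^2$ have fat-shattering dimension $a_k+O(1)$, at each sufficiently small margin. The losses of the nonconstant maps also have pseudodimension $a_k+O(1)$. Thus capacity can grow like $E^\alpha$ for any $0<\alpha\le 1/2$, or tend to infinity arbitrarily slowly. For circle targets we determine the leading term of the pseudodimension. It is $\frac r2\log_2E$ when the parallel one-forms with integral periods on the closed domain have rank $r\ge1$.

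## 1 The growth question and the main results

A covariant-Hessian penalty does not see totally geodesic maps. This led Hein [1], in work with Steinke and Schölkopf developed in [2], to ask when these maps have finite capacity. Ferudun [3] answered the question for circle targets. For closed domains, the same paper proves that capacity under an energy cutoff is either bounded or of order $\log E$. We ask how much of this law survives when the target changes.

Domains and targets are closed, connected, smooth Riemannian manifolds unless stated otherwise. A smooth map $F:M\to N$ is totally geodesic if $\nabla dF=0$. Put

$$E(F)=\frac12\int_M|dF|^2\,dV,\qquad \ell_F(p,y)=d_N(F(p),y)^2 .$$

Let $\mathcal L_E(M,N)$ be the class of losses $\ell_F$ of totally geodesic maps with $E(F)\le E$. Let $\mathcal L^*_E(M,N)$ be the subclass coming from nonconstant maps.

A function class $\gamma$-shatters $z_1,\dots,z_m$ if there are thresholds $t_i$ such that each $b\in\{0,1\}^m$ has a witness $f$ in the class, with $f(z_i)\ge t_i+\gamma$ when $b_i=1$ and $f(z_i)\le t_i-\gamma$ when $b_i=0$. The supremum of such $m$ is $\operatorname{fat}_\gamma$. Using $f(z_i)>t_i$ and $f(z_i)<t_i$ instead defines the pseudodimension $\operatorname{Pdim}$. Both are zero for the empty class.

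**Theorem 1** (Prescribed growth). *There is a closed real-analytic Riemannian three-manifold $M$, and for each $n\ge4$ a closed $n$-manifold $N$, with the following property. For every $A>0$ there is $\gamma_0>0$ such that, for all integers*

$$0=a_0\le a_1\le a_2\le\cdots,\qquad a_k\le Ak,$$

*some smooth metric on $N$ satisfies*

$$a_k\le\operatorname{fat}_\gamma\mathcal L_{k^2}(M,N)\le\max\{a_k+6,\ C_\gamma\},\qquad a_k\le\operatorname{Pdim}\mathcal L^*_{k^2}(M,N)\le a_k+5$$

*for all $k\ge1$ and $0<\gamma\le\gamma_0$. The constant $C_\gamma$ is independent of $k$. The metric can be chosen arbitrarily $C^\infty$-close to a metric that depends only on $n$ and $A$.*

The linear bound on $a_k$ is necessary.

**Proposition 2** (Square-root ceiling). *For every pair of closed manifolds $M,N$ there is $C$ such that*

$$\operatorname{fat}_\gamma\mathcal L_E(M,N)\le C\bigl(1+\sqrt E+\log(1/\gamma)\bigr),\qquad E\ge0,\quad 0<\gamma<1 .$$

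**Corollary 3.** *A nondecreasing sequence of nonnegative integers $a_k$ equals $\operatorname{fat}_\gamma\mathcal L_{k^2}(M,N)+O(1)$ for some closed pair $M,N$ and some $\gamma>0$ if and only if $a_k=O(k)$.*

For example, each of the functions

$$E^\alpha\ \ (0<\alpha\le\tfrac12),\qquad (\log E)^\beta\ \ (\beta>0),\qquad \log\log E$$

occurs with bounded error for all large real $E$, since its increments between consecutive squares are bounded. Capacity can also diverge more slowly than any given unbounded nondecreasing function. Hence neither half of the logarithmic law extends to general targets, and no other unbounded lower bound can replace it. Section 6 returns to circle targets and closes the gap between the leading constants for the pseudodimension in [3].

Order $\sqrt E$ is what the exponential growth of closed geodesics in negative curvature suggests. The difficulty is to obtain every slower rate. A single nonconstant circle map $F$ has multiples $2F,3F,\dots$, which already force logarithmic growth, and every closed target of positive dimension has a closed geodesic. We use a domain that can be stretched in one direction but cannot be wound or collapsed, because of an irrational holonomy. Its stretched copies are placed over selected geodesic segments in a hyperbolic orbifold. A perturbation of the target then destroys all other copies.

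The digit encoding adapts the argument of [3]. The perturbation is a relative version of the theorem of Murphy and Wilhelm [4] that generic metrics have no nontrivial totally geodesic submanifolds. We prove it by jet transversality, a method used for this purpose by Lytchak and Petrunin [5]. The closest geometric realization result we know is due to Filip, Fisher and Lowe [6], who construct analytic metrics with any prescribed positive finite number of totally geodesic hypersurfaces. Prescribed orders of orbit complexity have been realized for homeomorphisms, recently by Corrêa and Lacerda [7]. These works do not control the totally geodesic maps from a fixed domain at all energies.

## 2 A domain with an irrational twist

Let $Y=\mathbb R/\mathbb Z\times\mathbb R/2\mathbb Z$, with coordinates $(x,u)$ and metric

$$(2+\cos2\pi u)^2dx^2+du^2 .$$

Its area is $4$. Its curvature is $4\pi^2\cos2\pi u/(2+\cos2\pi u)$, which is nonconstant and attains its positive maximum exactly when $u\in\mathbb Z$. The maps

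$$\sigma_a(x,u)=(a-x,\ u+1),\qquad a\in\mathbb R/\mathbb Z,$$

are isometric involutions without fixed points. The product $\sigma_a\sigma_b$ translates $x$ by $a-b$.

Fix an irrational number $\theta$, and define isometries of $\mathbb R\times Y$ by

$$\alpha(t,y)=(-t,\ \sigma_\theta y),\qquad \beta(t,y)=(2-t,\ \sigma_0y).$$

They generate an infinite dihedral group acting freely, with fundamental domain $[0,1]\times Y$. Our domain is

$$M=(\mathbb R\times Y)/\langle\alpha,\beta\rangle,\qquad \operatorname{vol}M=4 .$$

We use the standard fact that the kernel of the differential of a totally geodesic map is parallel; see Vilms [8]. The holonomy group of the universal cover $\mathbb R\times\widetilde Y$ is $SO(2)$, acting on $T\widetilde Y$. Its only parallel subbundles are therefore $0$, $\mathbb R\partial_t$, $T\widetilde Y$ and the whole tangent bundle.

**Lemma 4** (No collapse). *Every nonconstant totally geodesic map from $M$ to a Riemannian manifold is an immersion.*

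*Proof.* Pull the map back to $\mathbb R\times Y$. If its kernel is $TY$, it is a nonconstant geodesic $c(t)$. Invariance under $\alpha$ gives $c(-t)=c(t)$, which is impossible.

If its kernel is $\mathbb R\partial_t$, it is an immersion of $Y$ invariant under $\sigma_\theta\sigma_0$. Since $\theta$ is irrational, continuity makes it independent of $x$. This is also impossible. $\square$

Write $\mathbb H$ for the hyperbolic plane.

**Lemma 5** (Product form). *Every totally geodesic immersion $\mathbb R\times\widetilde Y\to\mathbb H\times\widetilde Y$ has the form $(t,y)\mapsto(c(t),\varphi(y))$, where $c$ is a nonconstant geodesic and*

$$\varphi(x,u)=(\pm x+b,\ \pm u+e),\qquad b\in\mathbb R,\quad e\in\mathbb Z. \tag{1}$$

*In particular $\varphi$ descends to an isometry of $Y$.*

*Proof.* Both components are totally geodesic and have nonzero kernel. If a component has kernel $\mathbb R\partial_t$, it induces a local diffeomorphism from $\widetilde Y$. The pulled-back metric is parallel, so this map is a local homothety. That cannot happen for the component in $\mathbb H$, since the curvature of $\widetilde Y$ is nonconstant. This component is therefore a geodesic $c(t)$.

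Because the whole map is an immersion, the second component is injective on $T\widetilde Y$. Its kernel is thus $\mathbb R\partial_t$, and $c$ is nonconstant. The resulting local homothety $\varphi$ of $\widetilde Y$ is a covering by completeness, hence a bijection. Comparing the maxima of the curvature shows that it is an isometry. It takes the line $u=0$ isometrically to a line $u=e$ with $e\in\mathbb Z$. It therefore agrees to first order, and hence everywhere, with an isometry of the form (1). $\square$

## 3 Half-turns and a hyperbolic digit construction

We choose geodesics $s_0,\dots,s_4$ that cut off five half-planes of $\mathbb H$ whose closures in the closed disc are pairwise disjoint. We also choose points $p_i\in s_i$, and let $j_i$ be the half-turn about $p_i$.

The choice uses an elementary observation. Suppose two geodesics lie on opposite sides of a geodesic $s$ and share no point or ideal endpoint with it. Then the segments joining them cross $s$ in a bounded set. Indeed, in the Klein model the crossing point lies in the open disc and depends continuously on the two endpoints, which range over compact chords.

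First choose a closed half-plane $U_0$ containing the half-planes cut off by $s_1$ and $s_2$, and choose $p_1,p_2$. By the observation there is $R$ such that all segments from $s_2$ to $j_1s_2$ cross $s_1$, and all segments from $s_1$ to $j_2s_1$ cross $s_2$, within distance $R-\operatorname{diam}Y$ of $p_1$. Next choose a closed half-plane $U_1$ at distance $4R$ from $U_0$. Place the half-planes cut off by $s_0,s_3,s_4$ inside $U_1$, and choose $p_0,p_3,p_4$.

Let $P$ be the closed region between the five geodesics. By Poincaré's polygon theorem [9, §9.8], the group $\Gamma=\langle j_0,\dots,j_4\rangle$ is discrete, is the free product of five groups of order two, and has fundamental domain $P$. The tiles $gP$ form a locally finite tiling whose adjacency graph is a tree. Call $gp_i$ the *marked point* of the *side* $gs_i$. The marked points are the only points with nontrivial stabilizer, and their stabilizers have order two.

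Define a homomorphism $\rho:\Gamma\to\operatorname{Isom}(Y)$ by

$$\rho(j_0)=\sigma_\theta,\qquad \rho(j_1)=\dots=\rho(j_4)=\sigma_0 .$$

Each half-turn in $\Gamma$ is sent to some $\sigma_a$. The diagonal action on $\mathbb H\times Y$ is therefore free, and

$$X=(\mathbb H\times Y)/\Gamma$$

is a complete noncompact four-manifold. Fix $y_0\in Y$ and put $o=[p_1,y_0]\in X$.

Call the translates of $s_0$ *walls*. Put $\Gamma'=\langle j_1,\dots,j_4\rangle$ and $\Omega=\Gamma'P$. The interior $\Omega^\circ$ is a component of the complement of the walls. It is convex, its stabilizer is $\Gamma'$, and the other components are its translates.

Let $Q=\Gamma'\{p_1,\dots,p_4\}$ be the set of marked points in $\Omega^\circ$. For $q\in Q$, write $|q|=d(p_0,q)$, and let $c_q$ be the geodesic with $c_q(0)=p_0$ and $c_q(1)=q$. The half-turn $j_q$ about $q$ satisfies $\rho(j_q)=\sigma_0$. Hence $(t,y)\mapsto(c_q(t),y)$ intertwines $\alpha$ with $j_0$ and $\beta$ with $j_q$. It descends to a totally geodesic immersion

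$$F_q:M\to X,\qquad E(F_q)=2\bigl(|q|^2+2\bigr). \tag{2}$$

The points of $Q$ are coded by nonempty words $w_1\cdots w_h$ in $\{1,2,3,4\}$ with no two consecutive letters equal. Put

$$g_\nu=j_{w_1}\cdots j_{w_{\nu-1}},\qquad e_\nu=g_\nu s_{w_\nu},\qquad q_\nu=g_\nu p_{w_\nu},$$

together with $w_0=0$, $e_0=s_0$ and $q_0=p_0$. The segment from $p_0$ to $q=q_h$ meets $e_0,e_1,\dots,e_h$ in order. Call its part between $e_\nu$ and $e_{\nu+1}$ its *$\nu$-th piece*. The isometry $g_{\nu+1}^{-1}$ moves this piece to a segment in $P$ from $s_{w_\nu}$ to $s_{w_{\nu+1}}$.

Up to $\Gamma$ there are finitely many triples $(e_{\nu-1},e_\nu,e_{\nu+1})$. The observation above therefore gives a constant $\delta$ such that $[p_0,q]$ always meets $e_\nu$ within $\delta$ of $q_\nu$. Enlarge $\delta$ so that $d(p_i,p_l)\le\delta$ for all $i,l$, and put $T=12\delta$.

**Lemma 6** (Hyperbolic digits). *Let $m\ge1$ and $L\ge(m+1)T$. Put $x_i=[iT/L,\ y_0]\in M$ for $1\le i\le m$. For every $b\in\{0,1\}^m$ there is $q\in Q$ with $L-\delta<|q|\le L$ and*

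$$\begin{cases}d_X(F_q(x_i),o)\le R,& b_i=0,\\ d_X(F_q(x_i),o)\ge4R,& b_i=1.\end{cases}$$

*Proof.* We choose the letters successively. Write $d_\nu=d(p_0,q_\nu)$, so that $d_0=0$ and $|d_{\nu+1}-d_\nu|\le\delta$. If $|d_\nu-iT|<T/2$ for some $i$ with $b_i=1$, choose $w_{\nu+1}\in\{3,4\}$. Otherwise choose $w_{\nu+1}\in\{1,2\}$. In both cases take $w_{\nu+1}\ne w_\nu$.

The $q_\nu$ are distinct marked points, so $d_\nu\to\infty$. Let $h$ be the first index with $d_{h+1}>L$, and put $q=q_h$. Then $L-\delta<|q|\le L$.

Fix $i$. The point $z=c_q(iT/L)$ is at distance $\tau=iT|q|/L$ from $p_0$, and $|\tau-iT|\le\delta$. Suppose it lies in the $\nu$-th piece. The crossing bound gives $d_\nu-\delta\le\tau\le d_{\nu+1}+\delta$, and hence

$$|d_\nu-iT|\le3\delta .$$

Since $T\le iT\le L-T$, it follows that $2\le\nu\le h-2$. The numbers $d_{\nu-2},\dots,d_{\nu+1}$ are within $5\delta<T/2$ of $iT$. Thus the four letters $w_{\nu-1},\dots,w_{\nu+2}$ all belong to $\{1,2\}$ if $b_i=0$, and all belong to $\{3,4\}$ if $b_i=1$.

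Suppose $b_i=0$. By the choice of $R$, both ends of the piece, moved into $P$, lie within $R-\operatorname{diam}Y$ of $p_1$. Balls are convex, so the same holds for the image of $z$. Therefore $d_X([z,y_0],o)\le R$.

Suppose $b_i=1$. The function $\psi=\min\{4R,\ d(\cdot,U_0)\}$ on $P$ is constant on each side. It extends to a $\Gamma$-invariant $1$-Lipschitz function on $\mathbb H$, and so defines a $1$-Lipschitz function on $X$ that vanishes at $o$. The piece, moved into $P$, joins $s_3$ and $s_4$ and therefore lies in $U_1$. Hence $\psi(z)=4R$. $\square$

## 4 Counting the selected maps and removing the others

For $S\subset Q$, let $K_S$ be the closure of $\bigcup_{q\in S}F_q(M)$ in $X$. Every piece, moved into $P$, lies within $2\delta$ of $p_1$. Thus $K_S$ is compact. The next lemma shows that taking the closure adds no new copies of $M$.

**Lemma 7** (Counting). *The nonconstant totally geodesic maps $F:M\to X$ with image in $K_S$ can be assigned to points $q\in S$ so that $E(F)=E(F_q)$ and each $q$ receives at most $32$ maps.*

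*Proof.* By Lemmas 4 and 5, $F$ is induced by a map $(t,y)\mapsto(c(t),\varphi(y))$ from $\mathbb R\times Y$ to $\mathbb H\times Y$. There are $g_\alpha,g_\beta\in\Gamma$ with

$$c(-t)=g_\alpha c(t),\qquad c(2-t)=g_\beta c(t),\qquad \rho(g_\alpha)=\varphi\sigma_\theta\varphi^{-1},\qquad \rho(g_\beta)=\varphi\sigma_0\varphi^{-1}.$$

So $c(0)$ and $c(1)$ are marked points, and $g_\alpha,g_\beta$ are their half-turns. The product $\eta=g_\alpha g_\beta$ is a nontrivial translation along $c$. By (1),

$$\rho(\eta)\ \text{translates }x\text{ by }\pm\theta. \tag{3}$$

The image of $c$ lies in the closure $Z$ of $\Gamma\cdot\bigcup_{q\in S}[p_0,q]$.

*The geodesic meets a wall.* Otherwise it lies in some $g\Omega^\circ$. Then $\eta$ preserves this component and belongs to $g\Gamma'g^{-1}$. Since $\rho(\Gamma')$ has order two, this contradicts (3). After changing the lift by an element of $\Gamma$, we may assume that $c$ meets $s_0$.

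*The geodesic has a selected direction.* A piece with $\nu\ge1$, moved into $P$, joins points within $\delta$ of two of $p_1,\dots,p_4$ on the corresponding sides. All these segments lie in one compact subset of $P$ disjoint from $s_0$. A piece with $\nu=0$ joins $p_0$ to a bounded part of $s_1\cup\dots\cup s_4$.

Only the tiles $P$ and $j_0P$ meet $s_0$. It follows that $Z\cap s_0=\{p_0\}$, and that near $p_0$ the set $Z$ is a union of diameters of a small disc. These diameters are transverse to $s_0$. Their directions form, up to sign, the closure of the set of initial directions of the $c_q$ with $q\in S$. So $c$ passes through $p_0$, along a direction $v$ in this closure.

Suppose $v$ is not the direction of any $c_q$ with $q\in S$. Bounded subsets of $Q$ are finite, so $v$ is a limit of directions of segments $[p_0,q]\subset\Omega$ whose lengths tend to infinity. The whole ray from $p_0$ in direction $v$ then lies in $\Omega$. But this ray crosses one of the walls $\eta^{\pm1}s_0$ transversally, whereas $\Omega$ lies on one side of every wall. This contradiction shows that $c(\mathbb R)=c_q(\mathbb R)$ for some $q\in S$. Assign $F$ to this $q$.

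*The geodesic is not traversed several times.* The marked points on this line are equally spaced, since the half-turn about each of them preserves the set. Let $q'$ be the first one after $p_0$ in the direction of $q$. If $q'\ne q$, then $(p_0,q]$ contains $j_{q'}p_0$, which lies on a wall. This contradicts $(p_0,q]\subset\Omega^\circ$. The marked points on the line are therefore exactly the points $c_q(l)$ with $l\in\mathbb Z$.

The half-turn about $c_q(l)$ is $(j_qj_0)^lj_0$, and its image under $\rho$ is $\sigma_{(1-l)\theta}$. If $c(0)=c_q(l_0)$ and $c(1)=c_q(l_1)$, then $\rho(\eta)$ translates $x$ by $(l_1-l_0)\theta$. By (3) and irrationality, $l_1-l_0=\pm1$. In particular $E(F)=E(F_q)$.

After changing the lift by an element of $\langle j_0,j_q\rangle$, we have $c(t)=c_q(t)$ or $c(t)=c_q(1-t)$. In each case $g_\alpha$ is determined. For $\varphi$ as in (1),

$$\varphi\sigma_\theta\varphi^{-1}=\sigma_{\pm\theta+2b}.$$

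Given the two signs and the parity of $e$, the equation $\varphi\sigma_\theta\varphi^{-1}=\rho(g_\alpha)$ leaves two choices of $b$ modulo one. There are at most $16$ choices of $\varphi$ in each of the two cases. $\square$

**Lemma 8** (Removal). *Let $(N,g_0)$ be closed of dimension $n\ge4$, and let $K\subset N$ be compact. Every $C^\infty$-neighborhood of $g_0$ contains a metric $g$ with the same infinite jet as $g_0$ along $K$, such that every totally geodesic immersion of a three-manifold into $(N,g)$ has image in $K$.*

*Proof.* Call a tangent three-plane $V$ *invariant* if the curvature tensor satisfies $\operatorname{Rm}(V,V)V\subset V$. The tangent spaces of a totally geodesic immersion are invariant.

The metrics with the same infinite jet as $g_0$ along $K$ form an open subset of a closed affine subspace of a Fréchet space, and hence a Baire space. Cover $N\setminus K$ by countably many closed coordinate balls $B$ disjoint from $K$. Having no invariant plane over $B$ is an open condition. It suffices to prove that it is dense.

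Let $\mathcal P$ be the space of symmetric $n\times n$ matrices whose entries are polynomials of degree at most two. Given a metric $g$, consider $g+\chi H$ for small $H\in\mathcal P$. Here $\chi$ equals one near $B$ and is supported in the chart, away from $K$. At each point near $B$, varying $H$ while fixing its one-jet there changes the curvature tensor by an arbitrary algebraic curvature tensor.

Invariance of $V$ means that $\operatorname{Rm}(v_1,v_2,v_3,\xi)=0$ for $v_i\in V$ and $\xi\perp V$. For each $\xi$ in a basis of $V^\perp$ there are nine such components, subject only to one Bianchi identity. So invariance imposes $8(n-3)$ independent conditions. The triples consisting of $H$, a point near $B$, and an invariant plane at that point thus form a manifold of dimension

$$\dim\mathcal P+n+3(n-3)-8(n-3)=\dim\mathcal P+15-4n<\dim\mathcal P .$$

Its projection to $\mathcal P$ has measure zero. Arbitrarily small $H$ outside this projection give the required metrics. $\square$

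## 5 The range of possible growth

*Proof of Theorem 1.* Choose a compact connected domain in $X$, with smooth boundary, whose interior contains $K_Q$ and the closed ball of radius $4R$ about $o$. Give its double a smooth metric agreeing with that of $X$ near these two sets. For $n=4$ this is $(N,g_0)$. For $n>4$, take its Riemannian product with $S^{n-4}$ and regard the double as one totally geodesic slice. The distance estimates of Lemma 6 remain valid in $(N,g_0)$.

Given $A$, choose $\varepsilon>0$ with $1/(2\varepsilon)\ge\max\{2,(A+1)T\}$, and put

$$L_k=\Bigl(\frac{k^2}{2\varepsilon^2}-2\Bigr)^{1/2},\qquad k\ge1 .$$

Then

$$L_k\ge\frac{k}{2\varepsilon}\ge(a_k+1)T,\qquad L_{k+1}-L_k\ge\frac1{\sqrt2\,\varepsilon}>\delta .$$

Let $J=\{k\ge1:a_k>a_{k-1}\}$. For $k\in J$, apply Lemma 6 with $L=L_k$ and $m=a_k$. Choosing one point for each labeling gives a set $S_k\subset Q$ with $2^{a_k}$ elements. Put $S=\bigcup_{k\in J}S_k$.

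Apply Lemma 8 with $K=K_S$, taking $g$ as close to $g_0$ as desired and with $g_0/2\le g\le2g_0$. Give $N$ the metric $\varepsilon^2g$. A map with image in $K_S$ is totally geodesic for $g$ exactly when it is totally geodesic for $g_0$, and its two energies agree. By (2), for the metric $\varepsilon^2g$,

$$(k-1)^2<E(F_q)=2\varepsilon^2(|q|^2+2)\le k^2,\qquad q\in S_k. \tag{4}$$

For the lower bounds, let $k\in J$. At the samples $(x_i,o)$ from Lemma 6, the losses of the maps $F_q$ with $q\in S_k$ are at most $2\varepsilon^2R^2$ for label zero and at least $8\varepsilon^2R^2$ for label one. They shatter $a_k$ points with threshold $5\varepsilon^2R^2$ and margin

$$\gamma_0=3\varepsilon^2R^2 .$$

For $k\notin J$, either $a_k=0$ or the last index in $J$ below $k$ gives the same bound. All these witnesses are nonconstant maps.

For the upper bounds, Lemmas 4 and 8 show that every nonconstant totally geodesic map $M\to N$ has image in $K_S$. It is then a totally geodesic map into $X$. The integers $a_l$ with $l\in J$ are distinct. By Lemma 7 and (4), the number of nonconstant totally geodesic maps of energy at most $k^2$ is at most

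$$32\sum_{l\in J,\ l\le k}2^{a_l}<2^{a_k+6}.$$

This gives $\operatorname{Pdim}\mathcal L^*_{k^2}\le a_k+5$.

It remains to include the constant maps. Cover $N$ by finitely many sets of diameter less than $\gamma/\operatorname{diam}N$, say $n_\gamma$ of them. Two constant maps with values in the same set have losses differing everywhere by less than $2\gamma$. They cannot witness different labelings. If $m$ points are $\gamma$-shattered, then

$$2^m<2^{a_k+6}+n_\gamma ,$$

and so $m\le\max\{a_k+6,\ 1+\log_2n_\gamma\}$. $\square$

*Proof of Proposition 2.* Here $M$ is arbitrary, and we may assume that $D=\operatorname{diam}M>0$. Since $dF$ is parallel, $|dF|^2=2E(F)/\operatorname{vol}M$ at every point. Fix $p\in M$, and put

$$s=1+D\sqrt{2E/\operatorname{vol}M},\qquad B_F=s^{-1}dF_p .$$

For $E(F)\le E$, the pairs $(F(p),B_F)$ lie in a compact disc bundle over $N$ that does not depend on $E$. Let $d$ be its dimension.

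Every point of $M$ is $\exp_pv$ for some $|v|\le D$, and

$$F(\exp_pv)=\pi\bigl(\Phi_s(B_Fv)\bigr).$$

Here $\Phi$ is the geodesic flow on the closed unit disc bundle of $N$, and $\pi$ is the projection. The map $\Phi_s$ is $e^{Cs}$-Lipschitz. Thus $\ell_F$, in the uniform norm, is a $Ce^{Cs}$-Lipschitz function of $(F(p),B_F)$.

The loss class is therefore covered by at most $(C'e^{Cs}/\gamma)^d$ sets of diameter less than $2\gamma$. Witnesses of different labelings lie in different sets. Taking logarithms proves the bound. $\square$

Corollary 3 follows from Theorem 1 and Proposition 2.

**Remark 9.** *For the domain of Section 2, dimension four cannot be lowered. Targets of dimension at most two admit only constant totally geodesic maps, by Lemma 4. If a closed three-manifold admits a nonconstant one, its universal cover is $\mathbb R\times\widetilde Y$ with the second factor rescaled. As in Lemma 5, all such maps lift to $(t,y)\mapsto(\lambda t+\mu,\varphi(y))$ with $\varphi$ an isometry of $\widetilde Y$. Up to deck transformations $(\mu,\varphi)$ lies in a compact set, and $|\lambda|=O(\sqrt E)$. Covering numbers at a fixed scale are then polynomial in $E$, so $\operatorname{fat}_\gamma\mathcal L_E=O(\log E)$.*

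## 6 The leading constant for circle targets

Let $M$ now be any closed domain, and let $\mathbb T=\mathbb R/\mathbb Z$. Write $\Lambda(M)$ for the group of parallel one-forms with integral periods. We use the following facts from [3, Lemmas 2 and 3, and the proof of Theorem 5].

The group $\Lambda(M)$ is a lattice in its real span, of some rank $r$, and each of its elements is the derivative of a totally geodesic map $M\to\mathbb T$. Suppose $r\ge1$, and let $E_0$ be the least energy of a nonconstant such map. If $\mathcal L_E(M,\mathbb T)$ pseudoshatters $m\ge1$ points, then

$$2^m\le2m\bigl(1+2\sqrt{E/E_0}\bigr)^r. \tag{5}$$

The bounds stated in [3] place the pseudodimension between $\frac14\log_2E-O(1)$ and $r\log_2E+O(1)$. The next result shows that (5) is sharp to leading order.

**Theorem 10** (Sharp leading term). *If $M$ is closed and $\Lambda(M)$ has rank $r\ge1$, then as $E\to\infty$,*

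$$\frac r2\log_2E-O(1)\le\operatorname{Pdim}\mathcal L_E(M,\mathbb T)\le\frac r2\log_2E+\log_2\log_2E+O(1).$$

*Moreover, $\operatorname{fat}_{1/24}\mathcal L_E(M,\mathbb T)\ge\frac r2\log_3E-O(1)$.*

*Proof.* Inequality (5) first gives $m=O(\log E)$. Substituting this in its right side gives the upper bound.

For the lower bounds, fix an integer base $B\ge2$. Given half-open arcs $I_1,\dots,I_m\subset\mathbb T$ of length $1/B$, there is an integer $0\le k<B^m$ with $kB^{-i}\in I_i$ for every $i$. To see this, choose the digits of $k$ from the lowest upward. The $i$-th digit moves $kB^{-i}$ through a coset of $\frac1B\mathbb Z/\mathbb Z$, which meets $I_i$. Later digits do not change $kB^{-i}$ modulo one.

Let $F_1,\dots,F_r:M\to\mathbb T$ correspond to a basis of $\Lambda(M)$. Their derivatives are parallel and linearly independent, so $(F_1,\dots,F_r):M\to\mathbb T^r$ is a submersion. Its image is open and closed, so it is surjective. Choose $p_{l,i}\in M$ at which $F_l=B^{-i}$ and all the other coordinates vanish.

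For integers $0\le k_l<B^m$, the map $\sum_lk_lF_l$ is totally geodesic, has energy at most $CB^{2m}$, and takes the value $k_lB^{-i}$ at $p_{l,i}$. Taking $m=\lfloor\frac12\log_B(E/C)\rfloor$, we can therefore place the values at

$$rm=\frac r2\log_BE-O(1)$$

points in arbitrarily prescribed half-open arcs of length $1/B$, using energy at most $E$.

For $B=2$, use the arcs $[y-\frac14,y+\frac14)$ and $[y+\frac14,y+\frac34)$, with $y$ irrational. The values are rational and so avoid the endpoints. The losses against $y$ are strictly below or strictly above $1/16$, as prescribed.

For $B=3$, use $[-\frac16,\frac16)$ and $[\frac13,\frac23)$. The losses against zero are at most $1/36$ or at least $1/9$. These two bounds differ by $2/24$. $\square$

**Remark 11.** *Sublogarithmic growth at all small margins requires $\Lambda(M)=0$, unless the target is a point. A closed target of positive dimension has a nonconstant closed geodesic $c:\mathbb T\to N$, by the Lyusternik–Fet theorem. For large $B$, the values of $d_N(c(\cdot),c(0))^2$ on two suitable arcs of length $1/B$ are separated by some $2\gamma>0$. Composing the maps above with $c$ gives $\operatorname{fat}_\gamma\mathcal L_E(M,N)\ge\frac r2\log_BE-O(1)$. The domain of Section 2 has $\Lambda(M)=0$ by Lemma 4, but $dt/2$ has integral periods on its double cover $(\mathbb R\times Y)/\langle\alpha\beta\rangle$. The sublogarithmic examples therefore disappear on a double cover of the domain.*

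## 7 Scope and limits

Corollary 3 describes all growth profiles of the fat-shattering dimension for closed pairs, up to bounded error along the energies $k^2$. It does not determine the profile of a given pair. The domain in Theorem 1 is explicit and analytic. The target metrics come from a Baire argument and are only claimed to be smooth, and the margin $\gamma_0$ depends on $A$.

The pseudodimension statement in Theorem 1 omits the constant maps. Their contribution depends on the combinatorics of metric balls in the target, whose VC dimension can be made arbitrarily large by a conformal change in dimension at least three [10]. The fat-shattering statement includes all totally geodesic maps below the cutoff.

When the domain is a circle and the closed target has positive dimension, Remark 11 and Proposition 2 confine the growth at small margins between $\log E$ and $\sqrt E$. We do not know which intermediate rates occur in that case. For circle targets, the $\log\log E$ gap in Theorem 10 and the exact leading constant at a fixed positive margin are not settled here.
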